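# Graph Neural Networks can Recover the Hidden Features Only While the Fraction of Corrupted Edges Stays Below the Edge Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato (2023) showed that graph neural networks (GNNs) can recover the hidden features that generate a directed geometric graph, provided that every edge is observed correctly. We determine how far this proviso can be relaxed. Let $g_n$ be the length scale of the edges, and let an adversary change a fraction $\eta_n$ of them. We prove that consistent recovery is possible if and only if $\eta_n=o(g_n)$. For $\eta_n=\kappa g_n$ in dimension $d$, the optimal mean squared error is of order $\kappa^2$ when the changes are limited at each node, and of order $\kappa^{\min\{2,\,d/(d-1)\}}$ when only their total is limited. The lower bounds hold for every estimator, even one that knows the generation process. The first of them is attained by simply making the graph undirected. Above the threshold, part of the geometry survives. For $d\ge3$, a GNN of constant width recovers the features up to a Möbius transformation as long as a vanishing fraction of the edges at each node is changed.

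## 1 Introduction

GNNs can extract information from a graph whose nodes carry no useful features. Sato (2023) made this precise for graphs in which each node has a hidden feature in $\mathbb R^d$ and points to all nodes within an unknown, location-dependent distance. Building on Hashimoto et al. (2015), Sato constructed a GNN that estimates the edge lengths from a random walk, computes shortest paths, and outputs the hidden features up to a rigid motion.

That construction needs the exact graph. A single wrong edge between distant nodes creates a shortcut of macroscopic size. In practice, edges are lost, inserted by attackers, or altered in preprocessing. One may hope that a better architecture would tolerate any small fraction of such errors. This leads to our question:

*How many wrong edges can the recovery of hidden features tolerate?*

The answer is a fraction of the order of the edge length $g_n$, which tends to zero. For example, in the plane with degree of order $n^{1/2}\log n$, as in Sato's experiments, the critical number of wrong edges per node is of order $n^{1/4}\log^{3/2}n$.

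Our contributions are the following.

- We construct a model in which a non-rigid transformation of the features reverses every edge and changes nothing else. No GNN can recover the features from the undirected version of this graph (Theorem 4.1).
- We give estimators that match our lower bounds up to constant factors in every dimension. The threshold is attained in polynomial time (Theorem 4.2).
- We show that for $d\ge3$, a simple GNN still recovers the features up to a Möbius transformation far above the threshold (Theorem 4.4).

## 2 Related Work

### 2.1 Graph Neural Networks and Their Robustness

GNNs with node identifiers or random features can simulate distributed algorithms (Loukas, 2020; Sato et al., 2021). Their sensitivity to changed edges has been studied through attacks (Zügner et al., 2018), certificates (Bojchevski and Günnemann, 2019), and robust aggregation (Geisler et al., 2020). Rossi et al. (2023) showed that discarding edge directions can hurt node classification. Those works concern particular classes of networks, whereas our lower bounds concern all estimators. The aggregation rule in Theorem 4.4 adapts the threshold rule for fault-tolerant broadcast of Koo (2004).

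### 2.2 Feature Recovery

Recovery from uncorrupted neighborhood graphs was studied by Alamgir and von Luxburg (2012), von Luxburg and Alamgir (2013), Terada and von Luxburg (2014), and Hashimoto et al. (2015). Dani et al. (2022) and Huang et al. (2025) treat connection rules that do not vary with location. Berry and Sauer (2019) relate variable radii to conformal geometry. The closest work on wrong edges is by Parthasarathy et al. (2017), who approximate the shortest-path metric of a fixed-radius graph under random insertions and deletions. We know of no earlier threshold or rate for adversarial changes with unknown radii.

Our upper bound uses several known ideas. Estimating distances from common neighbors appears in Dani et al. (2022). Embedding patches and then aligning them is the approach of Cucuringu and Woodworth (2015). Low-congestion routing is used as in Sinclair (1992), and the passage from local to global rigidity is in the spirit of Friesecke et al. (2002). The main new ingredient is a patch embedding that removes the first-order bias caused by the unknown density.

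## 3 Background and Problem Formulation

### 3.1 Assumptions

We use Assumptions 1–4 of Sato (2023).

**Assumption 1 (Domain).** $\mathcal Z\subset\mathbb R^d$ is a compact convex body with smooth boundary.

**Assumption 2 (Graph Generation).** The features $z_1,z_2,\dots$ are i.i.d. with density $p$ on $\mathcal Z$. The graph $G$ on the first $n$ nodes has the edge $v\to u$ exactly when $|z_u-z_v|<s_v:=s_n(z_v)$.

**Assumption 3 (Density).** $p$ is positive and differentiable, and $\nabla\log p$ is bounded.

**Assumption 4 (Threshold Function).** Almost surely, $s_n/g_n$ converges uniformly to a deterministic continuous function $\bar s>0$, where $g_n\to0$ and $ng_n^{d+2}/\log n\to\infty$. The function $s_n$ may depend on the data.

We write $g=g_n$ and $k=ng^d$, which is the order of the degrees. Except in Theorem 4.4, we also allow the $\lceil k\rceil$-nearest neighbor graph. It satisfies Assumption 4 away from the boundary with $\bar s=(\omega_dp)^{-1/d}$, where $\omega_d$ is the volume of the unit ball.

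A model is **$\Lambda$-regular** if $B(0,1/\Lambda)\subset\mathcal Z\subset B(0,\Lambda)$ and $1/\Lambda\le p,\bar s\le\Lambda$. After a translation, every model is $\Lambda$-regular for some $\Lambda$.

**Corruption.** We observe a directed graph $\tilde G$ on the same nodes. Both $G$ and $\tilde G$ contain all loops. Put
$$b_v=\frac1k\,\#\{\text{inserted or deleted edges with an endpoint at }v\}.$$
The corruption has **per-node budget** $\eta$ if $\max_vb_v\le\eta$, and **total budget** $\eta$ if $\frac1n\sum_vb_v\le\eta$. The first condition implies the second. The adversary sees $G$ and the hidden features, but not the random choices of the estimator.

### 3.2 Graph Neural Networks

In each layer of a GNN, a node applies an aggregation function to the multiset of states of its in-neighbors and then updates its own state. As in Sato (2023), these functions are unrestricted. Sato's inputs are the degree, $n$, and one-hot labels on $m$ uniformly random nodes, which we call anchors. An **estimator** is any randomized map from $\tilde G$ to points $\hat Z=(\hat z_v)$. Every GNN is an estimator.

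The graph does not determine the unit of length, so we use the loss
$$\ell(\hat Z,Z)=\inf_{A}\frac1n\sum_v|A\hat z_v-z_v|^2,$$
where $A$ ranges over similarities. It is at most the Procrustes loss $d_G$ of Sato (2023), so our lower bounds apply to $d_G$. Conversely, rescaling $\hat Z$ to have the variance of $p$ gives $d_G\le4\ell+o(1)$. Sato's network is likewise supplied with a constant that fixes the scale.

### 3.3 Why Is Robust Recovery Challenging?

A path across the graph has about $1/g$ edges. A relative error $e$ in the local geometry can therefore accumulate to $e/g$, and we need local errors of size $O(\eta)+o(g)$. Treating the density as locally constant already causes an error of order $g$. The nodes near the boundary also form a fraction of order $g$, so they cannot be counted as corrupted. Finally, a total budget lets the adversary rebuild whole neighborhoods and join distant regions.

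## 4 Main Results

- Section 4.1 gives the lower bounds.
- Section 4.2 gives matching upper bounds.
- Section 4.3 describes what can be recovered above the threshold.

### 4.1 No Graph Neural Network can Recover the Features at the Threshold

**Theorem 4.1.** *For every $d\ge1$ there are $\Lambda,c>0$ such that the following holds for every $\kappa\in(0,1]$ and every sequence $g_n$ as in Assumption 4.*

*(a) There is a $\Lambda$-regular model in which making the graph undirected has per-node budget $\kappa g$, and every estimator based on the undirected graph satisfies*
$$\liminf_n\mathbb E\,\ell(\hat Z,Z)\ge c\kappa^2 .$$
*One may either add the missing reverse edges or delete the one-way edges.*

*(b) If $d\ge2$, there are a $\Lambda$-regular model and a deletion rule with total budget $\kappa g$ for which every estimator satisfies*
$$\liminf_n\mathbb E\,\ell(\hat Z,Z)\ge c\kappa^{d/(d-1)} .$$

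*The budgets hold almost surely for all large $n$. The estimator may know $\mathcal Z$, $p$, $s_n$, and the corruption rule.*

*Proof sketch.* The inversion $x^*=x/|x|^2$ satisfies
$$|x-y|<g|x|\iff|x^*-y^*|<g|y^*|.$$
With thresholds proportional to $|x|$, it therefore reverses every edge. We choose a domain and a density that it preserves. For (b), we cut out two small balls, which can then be exchanged. Appendix B has the details. ∎

In the first example, the only information that separates the features from their inverted copy is the direction of the one-way edges. These form an $O(g)$ fraction of all edges.

### 4.2 Graph Neural Networks can Recover the Features Below the Threshold

Let $q=\min\{2,d/(d-1)\}$, with $q=2$ for $d=1$.

**Theorem 4.2.** *There are two estimators, depending only on $d$, $\Lambda$, and $g$, and a constant $C=C(d,\Lambda)$ with the following properties. For every $\Lambda$-regular model and every $\kappa\in(0,1]$, almost surely,*
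$$\limsup_n\ \sup_{\tilde G}\ \mathbb E\,\ell(\hat Z,Z)$$
*is at most*

*(a) $C\kappa^2$ under the per-node budget $\kappa g$, and $C\kappa$ under the total budget $\kappa g$, for the first estimator, which runs in polynomial time;*

*(b) $C\kappa^q$ under the total budget $\kappa g$, for the second estimator.*

*The expectation is over the random choices of the estimator.*

*Proof sketch.* To first order, a Möbius map makes the density near a node constant while sending balls to balls. Counts of common neighbors therefore give the image of the neighborhood under this map. The barycenter of that image equals the parameter of the map, so we can undo the distortion. The first estimator composes the resulting local charts along paths that are spread evenly over the graph. The second fits all charts at once, and a Sobolev inequality gives the exponent $q$. Appendix C has the details. ∎

The estimators do not depend on $\kappa$, so the two theorems give the following.

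**Corollary 4.3.** *Fix a sufficiently large $\Lambda$. Under either type of budget $\eta_n$, the expected loss can be made to vanish for all $\Lambda$-regular models and all corruptions if and only if $\eta_n=o(g_n)$. For $\eta_n=\kappa g_n$ with $\kappa\in(0,1]$, the optimal worst-case asymptotic loss is of order $\kappa^2$ under the per-node budget and $\kappa^q$ under the total budget.*

**Remark (Realization by GNNs).** Random node features provide identifiers and random bits. By flooding, each node of a strongly connected graph can learn the whole graph and run either estimator (Loukas, 2020). The graph $\tilde G$ is strongly connected under a vanishing per-node budget. Under a total budget it need not be, and we allow a global readout. This simulation needs a width that grows with $n$.

### 4.3 Graph Neural Networks can Recover the Möbius Class Above the Threshold

**Theorem 4.4.** *Let $d\ge3$ and $\eta_n\to0$. Fix $\Lambda$, a modulus of continuity for $\bar s$, and $\varepsilon,\delta>0$. There are $m$ and GNNs with $m$ anchors, width $O(m^2)$, and depth $O(1/g)$ with the following property. Take any such model satisfying Assumptions 1–4 and any corruption with per-node budget $\eta_n$. For large $n$, with probability at least $1-\delta$, some Möbius transformation $\Phi$ satisfies*
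$$|\Phi(\hat z_v)-z_v|\le\varepsilon$$
*for all but $m\eta_nk=o(n)$ nodes.*

*Proof sketch.* We drop the random walk from Sato's network and replace the minimum in its shortest-path layers by a low order statistic. The result approximates the metric with length element $|dz|/\bar s(z)$. By Liouville's theorem, this metric determines the features up to a Möbius transformation. Appendix D has the details. ∎

Thus, for $d\ge3$, a per-node budget of order $g$ destroys finitely many parameters of the configuration. No further parameters are lost as long as the budget tends to zero.

## 5 Conclusion

The recovery of hidden features extends to corrupted graphs exactly when the fraction of wrong edges is $o(g_n)$. We found the order of the optimal error at this threshold for two types of budget. We also showed that making a graph undirected can be as harmful, up to a constant factor, as the worst attack with the same per-node budget.

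## A Sampling Estimates

The constants $C,c$ and those in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $d$ and $\Lambda$. The $o(\cdot)$ terms may depend on the model and the sample sequence, but they are uniform over nodes and over $\tilde G$. We always take $n$ large. We write $\mathcal N(v)$ for the out-neighborhood, $d_v$ for its size, and $d_v^-$ for the in-degree. A tilde refers to $\tilde G$.

**Lemma A.1.** *Fix $K$. Consider the sets $S=B\cap\{P>0\}$, where $B$ is a ball of radius at most $Kg$ and $P$ is a polynomial of degree at most two. Almost surely, uniformly over these sets,*
$$\#\{v:z_v\in S\}=n\int_{S\cap\mathcal Z}p+o(gk).$$

*Proof.* The sets form a VC class. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) bounds all the errors by $C(\sqrt{n\Pr[z_1\in S]\log n}+\log n)$ with probability at least $1-n^{-2}$. This bound is $o(gk)$ because $g^2k/\log n\to\infty$. Apply the Borel–Cantelli lemma. ∎

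We use two consequences.

**(S1)** The ratio $s_v/(g\bar s(z_v))$ lies in $[1-o(1),2^{1/d}+o(1)]$. It equals $1+o(1)$ if $\operatorname{dist}(z_v,\partial\mathcal Z)\ge g\bar s(z_v)$. All degrees in $G$ are $\asymp k$. For nearest neighbor graphs, the bound $2^{1/d}$ holds because a small ball centered in $\mathcal Z$ has at least a fraction $\frac12-o(1)$ of its volume in $\mathcal Z$.

**(S2)** A spherical shell of radius $O(g)$ and thickness $tg^2$ contains at most $(Ct+o(1))gk$ nodes.

## B Proof of Theorem 4.1

**Lemma B.1.** *Suppose that $\Psi:\mathcal Z\to\mathcal Z$ preserves the law $p$, and that the corrupted graphs produced from $Z$ and from $\Psi Z=(\Psi z_v)$ coincide. Then every estimator satisfies*
$$\liminf_n\mathbb E\,\ell(\hat Z,Z)\ge c\min_{T\text{ affine}}\|\Psi-T\|_{L^2(p)}^2 .$$

*Proof.* Write $\|\cdot\|_n$ for the root mean square over nodes. For large $n$, both $Z$ and $\Psi Z$ have empirical variance $\asymp1$. Suppose that $\|A\hat Z-Z\|_n$ and $\|A'\hat Z-\Psi Z\|_n$ are at most $\theta$, where $A,A'$ are similarities and $\theta$ is below a small constant. Comparing variances shows that $A'A^{-1}$ has scale $\asymp1$. Hence $\|A'A^{-1}Z-\Psi Z\|_n\le C\theta$. It follows that, for every $\hat Z$,
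$$\ell(\hat Z,Z)+\ell(\hat Z,\Psi Z)\ge c\min_{T\text{ affine}}\|TZ-\Psi Z\|_n^2 .$$
If one of the losses is not small, this holds because the minimum is bounded.

The two losses have the same expectation, since $(\tilde G,Z)$ and $(\tilde G,\Psi Z)$ have the same law. The least-squares minimum converges almost surely to its population value. Fatou's lemma finishes the proof. ∎

**Part (a).** Let $\mathcal Z$ be the unit ball, let $\mathbf e$ be a unit vector, and let $0<t\le\frac12$. Set
$$\bar s(z)=|\mathbf e+tz|,\qquad s_n=g\bar s,\qquad p\propto\bar s^{-d}.$$
This model is $\Lambda$-regular for some $\Lambda=\Lambda(d)$. Define $\Psi$ by
$$\mathbf e+t\Psi(z)=(1-t^2)\frac{\mathbf e+tz}{|\mathbf e+tz|^2}.$$
The power of the origin with respect to $B(\mathbf e,t)$ is $1-t^2$. This inversion therefore preserves that ball, and $\Psi(\mathcal Z)=\mathcal Z$. Moreover,
$$\bar s(\Psi z)=\frac{1-t^2}{\bar s(z)},\qquad|\Psi z-\Psi z'|=\frac{(1-t^2)|z-z'|}{\bar s(z)\bar s(z')}.\tag{1}$$
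The Jacobian of $\Psi$ has absolute value $(1-t^2)^d\bar s^{-2d}$, so $\Psi$ preserves $p$. By (1),
$$|z-z'|<g\bar s(z)\iff|\Psi z-\Psi z'|<g\bar s(\Psi z').$$
Thus the graph of $\Psi Z$ is the reverse of the graph of $Z$, and their undirected versions coincide.

If exactly one of $u\to v$ and $v\to u$ is present, then $|z_u-z_v|$ lies between $s_u$ and $s_v$. Since $\bar s$ is $t$-Lipschitz, this distance is within $2tg^2$ of $s_v$. By (S2), $b_v\le(Ct+o(1))g$. We take $t=c\kappa$.

Finally, with $\zeta=z\cdot\mathbf e$, Taylor expansion gives
$$\Psi(z)=z-2\zeta\mathbf e+t\big[(4\zeta^2-|z|^2-1)\mathbf e-2\zeta z\big]+O(t^2).$$
The $\mathbf e$-component of the bracket is $2\zeta^2-|z|^2-1$, which is not affine. For small $t$, the distance from $\Psi$ to the affine maps is therefore at least $ct$. Apply Lemma B.1.

**Part (b).** Take the uniform density on the unit ball and $s_n=g$. For $r\le\frac14$, divide the ball into $B(\mathbf e/2,r)$, $B(-\mathbf e/2,r)$, and the rest. Delete all edges between different parts. Only nodes within $g$ of the two small spheres are affected, so the total budget is at most $Cr^{d-1}g$. We take $r^{d-1}=c\kappa$.

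Let $\Psi$ exchange the two small balls by translation and fix the rest. It preserves $p$ and the corrupted graph. The function $\Psi-\mathrm{id}$ has length one on a set of probability $2r^d$ and vanishes elsewhere. Its projection onto the affine maps has norm $O(r^d)$, since that space has a bounded orthonormal basis. The squared distance from $\Psi$ to the affine maps is thus at least $2r^d-Cr^{2d}\ge r^d$ for small $r$. Apply Lemma B.1. ∎

## C Proof of Theorem 4.2

Let $\eta=\kappa g$ and $K=100\Lambda$. Define the corruption near $v$ by
$$\epsilon_v=b_v+\frac1k\sum_{u:\,|z_u-z_v|\le Kg}b_u .$$
Under the total budget, $\frac1n\sum_v\epsilon_v\lesssim\eta$. Under the per-node budget, $\max_v\epsilon_v\lesssim\eta$. Call $v$ **interior** if $\operatorname{dist}(z_v,\partial\mathcal Z)\ge5g\bar s(z_v)$.

### C.1 Discarding the Boundary

Let $u$ be the endpoint of a 20-step random walk from $v$ in $\tilde G$, and put
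$$\tilde\phi_v=\mathbb E\min\{1,|\tilde d_u^-/\tilde d_v-1|\}.$$
Both estimators **discard** $v$ if $\tilde\phi_v>c_1$ and **keep** it otherwise.

**Lemma C.1.** *There are constants $c_1,c_2>0$ such that the following holds whenever $\epsilon_v\le c_2$. If $v$ is not interior, it is discarded. If $\operatorname{dist}(z_v,\partial\mathcal Z)\ge Kg$, it is kept.*

*Proof.* Let $\phi_v$ be the same statistic in $G$. At a node $u$, the step distributions in the two graphs differ by $O(b_u)$ in total variation. After each step, the walk in $G$ is within $Kg$ of $z_v$ and has point probabilities $O(1/k)$. Coupling the walks and comparing the degrees gives $|\tilde\phi_v-\phi_v|\lesssim\epsilon_v$.

If $\operatorname{dist}(z_v,\partial\mathcal Z)\ge Kg$, all degrees involved equal $(1+o(1))k_v$, where $k_v=\omega_dp(z_v)\bar s(z_v)^dk$. Hence $\phi_v=o(1)$.

Suppose that $v$ is not interior, and measure lengths in units of $g\bar s(z_v)$. Near $z_v$, the domain converges to a half-space and the density to a constant. By (S1), nodes at height at least 4 have in-degree $(1+o(1))k_v$.

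For a small $c_3=c_3(d)$, nodes at height at most $c_3$ have in-degree at most $(1-c_3)k_v$. Indeed, the in-neighbors of such a node lie within distance $2^{1/d}+o(1)$ of it. That part of the half-space has volume $\omega_d(1+O(c_3))$. By (S1), no in-neighbor lies above height $1+2c_3$, which removes a cap whose volume is bounded below.

The walk ends in each of these two height ranges with probability bounded below. Since $d_v\le(1+o(1))k_v$, we get $\phi_v\ge2c_1$ for some constant $c_1>0$. Now take $c_2$ small. ∎

### C.2 Local Charts

For $a\in\mathbb R^d$, define
$$M_a(x)=x+2(a\cdot x)x-|x|^2a .$$
Let $\mathcal V(t,r,r')$ be the volume, divided by $\omega_d$, of the intersection of two balls with radii $r,r'$ and centers at distance $t$. For $r,r'\in[0.99,1.01]$, it is Lipschitz and nonincreasing in $t$, and $\partial_t\mathcal V\le-c$ on $[0.1,1.9]$.

Let $\nu_0=0$, and let $\nu_1,\dots,\nu_{d+1}$ be the vertices of a regular simplex with $|\nu_i|=\frac12$. Any $d+1$ of these $d+2$ points are affinely independent. To **trilaterate** from $d+1$ points $y_i$ and distances $t_i$ means to solve the linear equations $|y-y_i|^2-|y-y_j|^2=t_i^2-t_j^2$ for $y$.

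Fix a small $\tau=\tau(d)$. Independently at each node $v$, we compute a chart $y_v:\tilde{\mathcal N}(v)\to\mathbb R^d$ as follows.

1. Let $\hat r_u$ be $(\tilde d_u/\tilde d_v)^{1/d}$, clipped to $[0.99,1.01]$. Let $\hat t_{uu'}$ be the $t\in[0.1,1.9]$ for which $\mathcal V(t,\hat r_u,\hat r_{u'})$ is closest to $|\tilde{\mathcal N}(u)\cap\tilde{\mathcal N}(u')|/\tilde d_v$.
2. Put $l_0=v$. Call $(l_1,\dots,l_{d+1})\in\tilde{\mathcal N}(v)^{d+1}$ admissible if $\big|\hat t_{l_il_j}-|\nu_i-\nu_j|\big|\le\tau$ for all $0\le i<j\le d+1$. Choose an admissible tuple of landmarks uniformly at random. If there is none, set $y_v=0$ and stop.
3. Place $l_0$ at the origin. Place $l_1,\dots,l_d$ at the columns of the square root of the Gram matrix determined by the distances $\hat t_{l_il_j}$, $0\le i<j\le d$. Place $l_{d+1}$ by trilateration from these points.
4. For $u\in\tilde{\mathcal N}(v)$, omit a landmark with the smallest $\hat t_{ul_i}$ and trilaterate from the others. Project the result onto $B(0,2)$ and call it $\hat w_u$.
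5. Let $\hat a$ be the mean of the $\hat w_u$, and set $y_v(u)=M_{-\hat a}(\hat w_u)$.

For small $\tau$, the landmarks are placed within $O(\tau)$ of an isometric copy of $(\nu_i)$. All matrices in steps 3 and 4 are therefore uniformly well conditioned. The charts are bounded by a constant.

**Lemma C.2.** *There are numbers $\xi_v\ge0$, independent of $\tilde G$, with $\max_v\xi_v=o(1)$ and $\frac1n\sum_v\xi_v=o(g)$, such that the following holds. For each interior $v$ there is an orthogonal matrix $R_v$, depending on the chosen landmarks, for which $A_vz=R_v(z-z_v)/s_v$ and*
$$e_v=\min\Big\{1,\ \epsilon_v+\frac1k\sum_{u\in\mathcal N(v)\cap\tilde{\mathcal N}(v)}|y_v(u)-A_vz_u|\Big\}$$
*satisfy $\mathbb E e_v\lesssim\epsilon_v+\xi_v$. Under the per-node budget, $e_v\lesssim\eta+\xi_v$ for every choice of landmarks.*

*Proof.* **Geometry of the clean graph.** Put
$$x_u=\frac{z_u-z_v}{s_v},\quad\sigma_u=\frac{s_u}{s_v},\quad a=\frac{s_v\nabla\log p(z_v)}{2d},\quad w_u=M_a(x_u),\quad r_u=\sigma_u(1+2a\cdot x_u).$$
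Let $U=\{u:|x_u|\le3\}$. By (S1), each $u\in U$ has $\sigma_u=1+o(1)$ and its ball lies in $\mathcal Z$. Every node whose ball meets the ball of $v$ belongs to $U$. Define
$$\beta_v=\sup_{|x|\le4.5}\Big|\frac{p(z_v+s_vx)}{p(z_v)}-1-2d\,a\cdot x\Big|.$$

The average of $\beta_v$ over interior nodes is $o(g)$. To see this, fix $h>0$. For large $n$, $\beta_v/g$ is at most a constant times
$$\sup_{z\in\mathcal Z,\ 0<|z-z_v|\le h}\frac{|p(z)-p(z_v)-\nabla p(z_v)\cdot(z-z_v)|}{|z-z_v|}.$$
This is a bounded function of $z_v$ that tends to zero pointwise as $h\to0$. Apply the strong law, and then dominated convergence.

We set $\xi_v=\beta_v+o(g)$, where the second term is a common bound for the uniform $o(g)$ errors below. For other nodes, we set $\xi_v=0$.

The derivative of $M_a$ is $(1+2a\cdot x)I+2(xa^\top-ax^\top)$. On $B(0,5)$, the map is thus a diffeomorphism with Jacobian $1+2d\,a\cdot x+O(|a|^2)$. It carries the density to one that is constant up to relative error $O(\xi_v)$. For a unit vector $\theta$,
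$$M_a(x+\sigma\theta)-M_a(x)-\sigma^2a=\sigma\,DM_a(x)\theta+2\sigma^2\big((a\cdot\theta)\theta-a\big).$$
On the right, the component along $\theta$ is $\sigma(1+2a\cdot x)$, and the orthogonal component is $O(|a|)$. Also $\sigma_u^2a=a+o(g)$ and $|a|^2=o(g)$. Hence the image of the ball of $u$ lies between two balls with center $w_u+a$ and radii $r_u\pm o(g)$. Lemma A.1 now gives, for $u,u'\in U$,
$$\frac{|\mathcal N(u)\cap\mathcal N(u')|}{d_v}=\mathcal V(|w_u-w_{u'}|,r_u,r_{u'})+O(\xi_v).\tag{2}$$

Since $w_v=0$, the image of the ball of $v$ has barycenter $a+O(\xi_v)$. The coordinates of $M_a$ are quadratic, so we may integrate Lemma A.1 over their level sets. This gives
$$\frac1{d_v}\sum_{u\in\mathcal N(v)}w_u=a+O(\xi_v).\tag{3}$$

**Distances.** We may assume that $\epsilon_v$ is below a small constant, since the claim is otherwise trivial. Then $\tilde d_v\asymp k$. Taking $u=u'$ in (2) gives $\hat r_u=r_u+O(b_u+b_v+\xi_v)$. Let $[\,\cdot\,]$ denote clipping to $[0.1,1.9]$. By (2) and the properties of $\mathcal V$,
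$$\hat t_{uu'}=\big[\,|w_u-w_{u'}|\,\big]+O(b_u+b_{u'}+b_v+\xi_v)\qquad(u,u'\in U).\tag{4}$$

**Landmarks.** For each $i\ge1$, at least $ck$ nodes satisfy $|x_u-\nu_i|\le\tau/8$. At most $\epsilon_vk$ of them are missing from $\tilde{\mathcal N}(v)$, and at most $\sqrt{\epsilon_v}\,k$ have $b_u>\sqrt{\epsilon_v}$. By (4), the remaining nodes give at least $ck^{d+1}$ admissible tuples. Each random landmark therefore has point probabilities $O(1/k)$.

Let $\gamma=\xi_v+\sum_{i=0}^{d+1}b_{l_i}$ if all landmarks lie in $\mathcal N(v)$, and let $\gamma=1$ otherwise. It follows that $\mathbb E\gamma\lesssim\epsilon_v+\xi_v$.

Under the per-node budget, an admissible landmark shares $\asymp k$ out-neighbors with $v$ in $\tilde G$, and hence in $G$. It lies in $U$, and then in $\mathcal N(v)$ by (4). In that case $\gamma\lesssim\eta+\xi_v$ always.

**Coordinates.** It remains to show that $e_v\lesssim\gamma+\epsilon_v$, and we may assume that $\gamma$ is small. By (4), the Gram matrix in step 3 is within $O(\gamma)$ of that of $w_{l_1},\dots,w_{l_d}$. By polar decomposition and the stability of trilateration, each landmark is placed at $R_vw_{l_i}+O(\gamma)$ for one orthogonal matrix $R_v$.

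Let $u\in\mathcal N(v)\cap\tilde{\mathcal N}(v)$ have small $b_u$. If $w_u$ is within $0.1$ of some $w_{l_i}$, it is at least $0.3$ from the others, so that landmark is omitted. The clipping in (4) thus affects none of the distances used, and
$$\hat w_u=R_vw_u+O(b_u+\gamma).$$
If $b_u$ is not small, this holds by boundedness. By (3), $\hat a=R_va+O(\epsilon_v+\gamma)$. Finally, $M_{-R_va}(R_vM_a(x))=R_vx+O(|a|^2)$. Hence $y_v(u)=R_vx_u+O(b_u+\epsilon_v+\gamma)$. Sum over $u$. ∎

For a node that is not interior, set $e_v=1$ if it is kept and $e_v=0$ otherwise. Put $\bar e=\frac1n\sum_ve_v$. Given the sample and $\tilde G$, the $e_v$ are independent. Lemmas C.1 and C.2 give
$$\mathbb E\bar e\lesssim\eta+o(g),\qquad\operatorname{Var}\bar e\le1/n=o(g^2).\tag{5}$$

### C.3 Cells and Outliers

Let $\mathcal Z'=(1-C_0g)\mathcal Z$. A **cell** is a cube of a grid of side $c_0g$ that meets $\mathcal Z'$. Choose $C_0$ so that all cells are at distance at least $Kg$ from $\partial\mathcal Z$. Choose $c_0$ so that nodes $v,v'$ in equal or touching cells satisfy $|z_v-z_{v'}|\le s_v/10$ and share, in $G$, at least three quarters of the out-neighbors of either. Each cell has $\asymp k$ nodes, and all but $O(gn)$ nodes lie in cells contained in $\mathcal Z'$.

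For every cell $Q$,
$$\operatorname{vol}\{(x,y)\in\mathcal Z^2:\ [x,y]\text{ passes within }Cg\text{ of }Q\}\lesssim g^{d-1}.\tag{6}$$
Indeed, if $x$ is at distance $t$ from $Q$, the admissible $y$ have volume $O(\min\{1,(g/t)^{d-1}\})$. Integrate over $x$.

Both estimators end with the same step. Among the balls centered at an output point and containing more than half of the output points, take a smallest one. Enlarge it by a large constant factor, and project all output points onto it.

After this step, $\ell\lesssim\ell_1$, where
$$\ell_1=\inf_A\frac1n\sum_v\min\{1,|A\hat z_v-z_v|^2\}$$
is computed before the step. This is trivial unless $\ell_1$ is small, because $\ell\le\Lambda^2$. If it is small, we may take a nearly optimal $A$ to be the identity, since the step commutes with similarities. Nine tenths of the nodes then have small error. Since $p\le\Lambda$, the selected ball has radius $\asymp1$ and meets $B(0,\Lambda+1)$. The enlarged ball contains $\mathcal Z$ and has radius $O(1)$. The projection thus makes all errors $O(1)$ and increases none.

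It therefore suffices to bound $\ell_1$.

### C.4 Part (a)

**The estimator.** Let $H$ be the graph on the kept nodes that joins $v,v'$ when
$$|\tilde{\mathcal N}(v)\cap\tilde{\mathcal N}(v')|\ge\tfrac12\max\{\tilde d_v,\tilde d_{v'}\}.$$
Let $S_{vv'}$ be a least-squares affine fit of $y_v(u)$ as a function of $y_{v'}(u)$ on this intersection.

For each ordered pair of nodes, choose a measure of mass at most one on the walks in $H$ that join them and have at most $C_1/g$ nodes. Require the total load on each node, counted with multiplicity, to be at most $C_1n/g$. Maximize the total mass. This is a multicommodity flow problem on a layered copy of $H$, and hence a linear program of polynomial size.

Choose a root $v_0$ uniformly at random. For each $v$, sample a walk $v_0,\dots,v_j=v$ from the measure of the pair, and output
$$\hat z_v=S_{v_0v_1}\circ\cdots\circ S_{v_{j-1}v_j}(0).$$
With the remaining probability, output $0$.

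**Most pairs are routed.** For two nodes in $\mathcal Z'$, list the cells met by the segment between them, and pick a uniformly random node in each intermediate cell. By (6), the load on a node is $O(n^2g^{d-1}/k+n)=O(n/g)$. These walks satisfy the length and load constraints if $C_1$ is large.

Remove the walks that contain a node whose $\epsilon_v$ exceeds a small constant. The remaining walks lie in $H$, by Lemma C.1 and the choice of $c_0$. Under the total budget there are $O(\eta n)$ such nodes, so we remove mass $O(\kappa n^2)$. Under the per-node budget there are none. The optimal flow thus leaves a fraction $O(\kappa+g)$ of the pairs unrouted in the first case, and $O(g)$ in the second.

**Error along a walk.** Suppose that $v,v'$ are adjacent in $H$ and that $e_v+e_{v'}$ is small. Both nodes are then interior and have at least $ck$ common out-neighbors in $G$. By Lemma A.1, thin slabs contain few nodes, so the points $A_{v'}z_u$ of these neighbors have covariance at least $cI$.

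The charts are bounded, so the entries of the normal equations differ by $O(e_v+e_{v'})$ from those for the exact coordinates. Hence $S_{vv'}=A_vA_{v'}^{-1}+O(e_v+e_{v'})$. Identify affine maps with $(d+1)\times(d+1)$ matrices. Since $s_v\asymp s_{v'}$ and $\mathcal Z$ is bounded,
$$A_v^{-1}S_{vv'}A_{v'}=I+O(e_v+e_{v'}).$$
Multiply these identities along a walk and use $A_{v_j}z_{v_j}=0$. We obtain
$$\min\{1,|A_{v_0}^{-1}\hat z_v-z_v|\}\lesssim\sum_{i=0}^je_{v_i}.\tag{7}$$
This is trivial when the sum is not small, with $A_{v_0}=I$ if the root is not interior.

By the load constraint, the average of the right side over pairs and walks is $O(\bar e/g)$. With (5), this gives $\mathbb E\ell_1\lesssim\kappa+o(1)$ under the total budget.

Under the per-node budget, the length constraint bounds the right side of (7) by $O(\kappa+\sum_i\xi_{v_i})$. The square of the left side is then $O(\kappa^2+\sum_i\xi_{v_i})$. The last sum has average $o(1)$, by the load constraint and Lemma C.2. Hence $\mathbb E\ell_1\lesssim\kappa^2+o(1)$. ∎

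### C.5 Part (b)

**The estimator.** Choose points $\hat z_u$ and similarities $X_v$ that minimize, to within an additive error of one,
$$\sum_{v\text{ kept}}\ \sum_{u\in\tilde{\mathcal N}(v)}\min\{1,|X_v\hat z_u-y_v(u)|\}.$$
Put $\bar\kappa=(\bar e+\eta+1/n)/g$. The choice $\hat z_u=z_u$, with $X_v=A_v$ at interior nodes, costs $O(k\sum_v(e_v+b_v))$. Our solution therefore costs $O(nkg\bar\kappa)$.

**Local alignments.** For a node $v$ in a cell, put $W_v=A_v^{-1}X_v$ if $v$ is kept, and $W_v=I$ otherwise. Define
$$h_v=\frac1k\sum_{u\in\mathcal N(v)}\min\{1,|W_v\hat z_u-z_u|/s_v\}.$$
For kept $v$, the triangle inequality bounds $h_v$ by $O(e_v)$ plus $1/k$ times the cost at $v$. For discarded $v$, Lemma C.1 gives $h_v\lesssim1\lesssim e_v$. Hence $\frac1n\sum_vh_v\lesssim g\bar\kappa$.

In each cell $Q$, select a node with the smallest $h_v$, and write $h_Q,W_Q$ for its values. Then
$$g^{d-1}\sum_Qh_Q\lesssim\bar\kappa.\tag{8}$$

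Let $D$ be a right-invariant Riemannian distance on the group of similarities, truncated at one. It is a metric, and $D(W,W')\asymp\min\{1,\|W'W^{-1}-I\|\}$. We claim that touching cells satisfy
$$D(W_Q,W_{Q'})\lesssim h_Q+h_{Q'}.\tag{9}$$

We may assume that $h=h_Q+h_{Q'}$ is small. Inside the intersection of the balls of the two selected nodes, place $d+1$ balls of radius $cg$ around the vertices of a much larger regular simplex. By averaging, each contains a node $u$ for which both $W_Q\hat z_u$ and $W_{Q'}\hat z_u$ are within $O(gh)$ of $z_u$. Thus $W_{Q'}W_Q^{-1}$ moves the vertices of a well-shaped simplex of size $\asymp g$ by $O(gh)$. It equals $I+O(h)$, which proves (9).

**One global alignment.** Let $W(x)=W_Q$ for $x\in Q$. Sum (9) along segments and use (6) and (8). This gives
$$\iint_{\mathcal Z'\times\mathcal Z'}D(W(x),W(y))\,dx\,dy\lesssim\bar\kappa.$$
For some $W_*$, the function $f(x)=D(W(x),W_*)$ therefore has mean $O(\bar\kappa)$. By (8) and (9), its total variation on $\mathcal Z'$ is also $O(\bar\kappa)$.

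The Sobolev–Poincaré inequality states that, on a ball, the $L^{d/(d-1)}$ distance of a function from its mean is at most a constant times its total variation (Evans and Gariepy, 1992, Section 5.6). For $d=1$, the corresponding $L^\infty$ bound is immediate. The inequality transfers to $\mathcal Z'$, which is a bi-Lipschitz image of the unit ball with constants depending on $d$ and $\Lambda$. Since $f\le1$ and $q\le2$,
$$\int_{\mathcal Z'}f^2\le\int_{\mathcal Z'}f^q\lesssim\bar\kappa^q .$$

All but $kh_Q$ nodes $u$ of a cell $Q$ satisfy $|W_Q\hat z_u-z_u|\lesssim g$. For these nodes,
$$\min\{1,|W_*\hat z_u-z_u|\}\lesssim D(W_Q,W_*)+g.$$
Summing over the cells contained in $\mathcal Z'$ gives $\ell_1\lesssim\bar\kappa^q+g\bar\kappa+g$. By (5), $\mathbb E\bar\kappa^q\le(\mathbb E\bar\kappa^2)^{q/2}\lesssim\kappa^q+o(1)$. ∎

## D Proof of Theorem 4.4

Let $\varrho(x,y)$ be the infimum of $\int|dz|/\bar s(z)$ over curves in $\mathcal Z$ from $x$ to $y$. Write $\eta=\eta_n$ and $j=\lfloor2\eta k\rfloor+1$.

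**Distances to an anchor.** For each anchor $u_*$, the first layer sets $h_v=1$ if $u_*\to v$ in $\tilde G$, and $h_v=\infty$ otherwise. A large number can stand for $\infty$. We then apply $L=\lceil3\Lambda^2/g\rceil$ copies of the layer
$$h_v\leftarrow\min\big\{h_v,\ 1+\text{the }j\text{-th smallest }h_u\text{ over }u\to v\text{ in }\tilde G\big\}.$$
Let $F=\tilde{\mathcal N}(u_*)\setminus\mathcal N(u_*)$, so that $|F|\le\eta k$. We claim that
$$gh_v=\varrho(z_{u_*},z_v)+o(1)\qquad\text{uniformly over }v\notin F.\tag{10}$$

Among any $j$ in-neighbors of $v$ in $\tilde G$, at least one is an in-neighbor in $G$ and lies outside $F$. By induction, for $v\notin F$, the value $h_v$ is at least the hop distance from $u_*$ in $G$. Each edge of $G$ has $\varrho$-length at most $(1+o(1))g$. This proves the lower bound in (10).

For the upper bound, fix a small $\theta>0$. Along a $\varrho$-geodesic, choose points $x_0=z_{u_*},\dots,x_J=z_v$ at $\varrho$-spacing at most $(1-\theta)g$, with
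$$2\le J\le\frac{\varrho(z_{u_*},z_v)}{(1-\theta)g}+2.$$
The balls $B(x_i,c\theta g)$ each contain at least $c_\theta k$ nodes. In $G$, every node of one ball points to every node of the next. All but $\eta k$ nodes of ball 1 start with $h=1$. For large $n$ we have $c_\theta k\ge j+2\eta k$. By induction, for $i\ge2$, every node of ball $i$ has $h\le i$ after $i$ layers. Letting $\theta\to0$ proves (10).

This argument also shows that every node is reachable from every anchor within $L$ steps in $\tilde G$. As in Sato (2023), $L$ further layers therefore broadcast the $m\times m$ matrix of values $gh$ between anchors. With probability $1-o(1)$, no anchor lies in the set $F$ of another. The matrix is then accurate up to $o(1)$.

**Decoding.** Let $\mathcal M$ be the class of pairs of a convex body and a function $\bar s$ that obey the $\Lambda$-bounds and the given modulus of continuity. Fix a small $\tau>0$. By a fixed rule, the last layer chooses a member of $\mathcal M$ and $\tau$-dense points $x'_1,\dots,x'_m$ in it whose distances, in its metric $\varrho'$, match the matrix within $\tau$. Each node outputs the $x_i'$ of the anchor with the smallest $h_v$.

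For large $m$, the true anchor positions $x_i$ are $\tau$-dense with probability at least $1-\delta/2$, and a choice then exists. Every node outside the $m$ sets $F$ is within $\Lambda^2\tau+o(1)$ of its selected anchor. It remains to show that, for small $\tau$, some Möbius map satisfies $|\Phi(x_i')-x_i|\le\varepsilon/2$ for all $i$.

Suppose that this fails along a sequence with $\tau\to0$. Extend each $\bar s$ to $B(0,\Lambda)$ by nearest-point projection. By the Blaschke and Arzelà–Ascoli theorems, both sequences of bodies and functions converge along a subsequence. Their metrics converge as well, because the bodies are nested up to dilations by $1+o(1)$.

Along a further subsequence, the sets $\{(x_i',x_i)\}$ converge in Hausdorff distance. The limit is the graph of a surjective isometry $\Phi$ between the limit bodies with their metrics $\varrho'$ and $\varrho$. At each interior point $x$,
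$$\lim_{y\to x}\frac{|\Phi y-\Phi x|}{|y-x|}=\frac{\bar s(\Phi x)}{\bar s'(x)}\in(0,\infty).$$
Thus $\Phi$ is 1-quasiconformal. Every 1-quasiconformal homeomorphism of a domain in $\mathbb R^d$, $d\ge3$, is the restriction of a Möbius transformation (Gehring, 1962). This transformation is finite on the compact limit body, so it is uniformly continuous on a neighborhood of it. It therefore satisfies the required bound far along the sequence, which is a contradiction. ∎

## E Technical Remarks

**Remark (Nearest Neighbor Graphs).** The lower bound $c\kappa^2$ also holds for nearest neighbor graphs under the total budget. Use $p$ and $\Psi$ from Theorem 4.1(a). By (1), $\Psi$ multiplies all distances of order $g$ from a given node by a common factor, up to relative error $O(tg)$. The two out-neighborhoods of that node thus differ only in a shell of thickness $O(tg^2)$. Keep only the edges common to the graphs of $Z$ and $\Psi Z$. Since $\Psi$ is an involution, (S2) and Lemma B.1 apply.

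**Remark (The Plane).** Theorem 4.4 needs $d\ge3$. Let $s_n=g\bar s$ with $\bar s$ Lipschitz, and let $\Phi$ be a smooth conformal diffeomorphism between two domains, with scale factor $\lambda$. Give the point $\Phi(z_v)$ the threshold $\lambda(z_v)s_v$. An edge changes only if $|z_u-z_v|$ is within a constant times $g^2$ of both $s_u$ and $s_v$. By (S2), this has per-node budget $C_{\Phi,\bar s}\,g$. In the plane, the Riemann mapping theorem supplies such a map between any two domains satisfying Assumption 1. A budget of order $g$ can therefore disguise the domain as any other. On the line, every smooth increasing diffeomorphism works.

**Remark (Assumption 5).** Sato (2023) also assumes that the rescaled stationary distribution is equicontinuous. Our upper bounds do not need this, and we do not impose it on the examples. Read literally, it excludes even the uniform model with a constant threshold. There the stationary distribution is proportional to the degree, which halves within distance $g$ of the boundary.

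**Limitation (Complexity).** For $d\ge2$, we do not know whether the rate $\kappa^q$ under the total budget can be attained in polynomial time. We also do not know whether Theorem 4.2 can be realized with constant width and constantly many anchors.
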